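# When Modeling Profiles Agrees with Modeling Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-profile (or profile maximum likelihood) distribution of a sample maximizes the probability of its pattern of repetitions. Orlitsky, Santhanam, Viswanathan, and Zhang showed that it approaches the maximum-likelihood distribution when the sample size $n$ grows while the number $m$ of distinct symbols and their relative frequencies stay fixed. We show that for every sample of size $n\ge2$, the total variation distance between the two sorted distributions lies between $e^{-n/m}/8-1/(4m)$ and $\sqrt{m/n}$. Hence, as $n\to\infty$, they merge if and only if $m/n\to0$. For samples in which no symbol appears exactly once, we reduce the bound on their K-L divergence from order $m\log m/n$ to order $m/n$, with a constant that is optimal when $m$ and all multiplicities are large. For fixed nonuniform frequencies we find the exact, exponential, rate of convergence. Finally, when the profile divided by $n$ converges, we show that every limit point of the rescaled high-profile distribution solves an explicit convex program. Its solution is unique if the limiting profile has finite or cofinite support.

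## 1 INTRODUCTION

A sample of words, species, or genotypes suggests two natural estimates of the probabilities behind it. Maximum likelihood returns the observed frequencies $\alpha$. The *high-profile* distribution $\hat P$ of [Orlitsky *et al.*, 2004a] disregards the names of the symbols and makes the observed repetitions as likely as possible. The first estimate is immediate. The second is difficult to compute, but it can account for symbols that were never seen. It is therefore useful to know, by looking at the sample, whether the two will differ and by how much.

Theorem 16 of [Orlitsky *et al.*, 2004a] answers this in one regime. If the number $m$ of distinct symbols and their frequencies $\alpha$ are fixed and the sample size $n$ grows, then $\hat P\to\alpha$ in $\ell_1$ distance and in K-L divergence. Its proof gives

$$D(\alpha\|\hat P)\le \frac{\ln m!}{n}\tag{1}$$

once every symbol appears more than $\log_2(m+1)$ times.

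Large-alphabet samples rarely meet that condition. Consider a text of a million words, ten thousand of them distinct. Many words will appear only once or twice, so (1) does not apply. We will see that the two estimates are nevertheless within $0.1$ in total variation, whatever the word counts are. If instead half a million of the words are distinct, then the estimates are at least $0.016$ apart, again whatever the counts are.

Both statements are instances of our main result. For every sample of size $n\ge 2$, the total variation distance $\Delta$ between the sorted estimates satisfies

$$\frac18\,e^{-n/m}-\frac1{4m}\;\le\;\Delta\;\le\;\sqrt{\frac mn}\,.$$

Thus, as $n\to\infty$, the condition $m/n\to0$ is necessary and sufficient for the estimates to merge (Theorem 4 and Corollary 5). Theorem 9 gives families of samples that attain each side up to a constant factor.

We strengthen the earlier theorem in three further ways.

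- If the multiplicities $\mu_1,\dots,\mu_m$ are all at least 2, then $\ln m!$ in (1) can be replaced by $(m-1)/2+\sum_i\mu_i^{-1/2}$. For every $m\ge2$, the term $(m-1)/2$ is within $1/2$ of the best possible (Theorems 8 and 9).
- For fixed nonuniform $\alpha$, the divergence is asymptotic to a constant times $e^{-2\beta n}$, with $\beta>0$ explicit (Theorem 10).
- If the profile divided by $n$ converges, then every limit point of the rescaled $\hat P$ minimizes a convex functional, and it determines the corresponding limit of $\Delta$ (Theorem 11). This describes how the estimates differ when they do not merge.

Work on $\hat P$ since 2004 has followed three main lines. The first determines it, or bounds its support, for short or special patterns [Acharya *et al.*, 2009, Pan, 2012]. The second compares it with the distribution that generated a random sample. Rates of consistency were proved in [Anevski *et al.*, 2017], and optimality for several symmetric properties in [Acharya *et al.*, 2017, Hao *et al.*, 2019]. Optimality for the sorted distribution at accuracies above $n^{-1/3+c}$ was shown in [Han *et al.*, 2021], and limitations at higher accuracy in [Han, 2021]. Our results concern individual samples and assume no source. We know of no earlier converse to the convergence theorem, and of no sharp form of (1).

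The third line replaces the pattern probability by a convex surrogate. The relaxations of [Charikar *et al.*, 2019, Anari *et al.*, 2020] approximate its maximum value. Nonparametric maximum likelihood for Poisson mixtures was studied as a tractable relative of $\hat P$ in [Han *et al.*, 2025, Ma *et al.*, 2025]. The functional in Theorem 11 is a Poisson-mixture likelihood of this kind. Our contribution there is that it governs the exact maximizer $\hat P$.

The proofs use several older ideas. The random assignment of symbols to probabilities in Section 3 is the hidden variable of the EM algorithms in [Orlitsky *et al.*, 2004b, Anevski *et al.*, 2017], and the mean identity in Lemma 1 is the EM fixed-point equation. Second-order optimality at the uniform distribution was examined in [Fernandes *et al.*, 2013]. Lemma 2 uses the alternating-path method for matchings [Heilmann *et al.*, 1972]. The optimality condition and the zero counting in Section 4.7 follow the theory of mixture likelihoods [Simar, 1976, Lindsay, 1983].

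## 2 MULTIPLICITIES, PROFILES, AND DISTANCES

Throughout, the sample has length $n\ge2$ and contains $m$ distinct symbols. We number the symbols so that their *multiplicities* satisfy $\mu_1\ge\dots\ge\mu_m\ge1$. A symbol of multiplicity 1 is a *singleton*. The *profile* records the number $\varphi_r$ of symbols of each multiplicity $r$. We write $r^m$ for the profile in which all $m$ multiplicities equal $r$. The sorted maximum-likelihood distribution is $\alpha=(\mu_1/n,\dots,\mu_m/n)$. For example, *mississippi* has multiplicities $4,4,2,1$ and one singleton.

A *distribution* is a sequence $p_1\ge p_2\ge\dots\ge0$ with sum at most 1. The indices of its positive entries are its *atoms*. The remaining probability $p_0=1-\sum_{j\ge1}p_j$ is *continuous*: every draw from it is a new symbol.

For $\hat P=(\hat p_1,\hat p_2,\dots)$ we study

$$\Delta\stackrel{\rm def}{=}\sum_{i=1}^m(\alpha_i-\hat p_i)_+
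\qquad\text{and}\qquad
D(\alpha\|\hat P)\stackrel{\rm def}{=}\sum_{i=1}^m\alpha_i\ln\frac{\alpha_i}{\hat p_i}.$$

The first is the total variation distance when symbols are matched to atoms by rank. Since $\|\hat P-\alpha\|_1=2\Delta-\hat p_0$ and $\hat p_0\le\Delta$,

$$\Delta\le\|\hat P-\alpha\|_1\le2\Delta.\tag{2}$$

## 3 THE HIGH-PROFILE DISTRIBUTION AND ITS ASSIGNMENTS

The *pattern* of a sample specifies which of its positions hold equal symbols. An *assignment* is a map $f:\{1,\dots,m\}\to\{0,1,\dots,l\}$ that takes no positive value twice and sends only singletons to 0. For $x=(x_0,\dots,x_l)\ge0$, let

$$W(x)\stackrel{\rm def}{=}\sum_f\prod_{i=1}^m x_{f(i)}^{\mu_i}.$$

A distribution with $l$ atoms gives the observed pattern probability $W(p_0,\dots,p_l)$.

A *high-profile distribution* $\hat P$ is one that maximizes the pattern probability over all distributions. A maximizer exists, and for $n\ge2$ every maximizer has finitely many atoms [Orlitsky *et al.*, 2004a, Theorem 1 and Corollary 5]. These are the only earlier facts about $\hat P$ that our proofs use. We do not assume uniqueness, and our statements hold for every maximizer.

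Let $k$ be the number of atoms of $\hat P$, and put $\lambda_j=n\hat p_j$ for all $j\ge0$. Write $\lambda=(\lambda_0,\dots,\lambda_k)$. Since $W$ is homogeneous of degree $n$, optimality gives

$$W(x)\le\Big(\frac1n\sum_jx_j\Big)^nW(\lambda)\tag{3}$$

for nonnegative vectors $x$ of every length.

From now on, $f$ is a random assignment into $\{0,\dots,k\}$, drawn with probability $\prod_i\lambda_{f(i)}^{\mu_i}/W(\lambda)$. Probabilities and expectations refer to this draw, and the sample stays fixed. Let

$$N_j=\sum_{i:f(i)=j}\mu_i,\qquad y_j=\Pr(N_j=0),\qquad \pi_j=1-y_j .$$

Thus $N_0$ counts the singletons attributed to the continuous part. For $j\ge1$, $N_j$ is the multiplicity of the symbol assigned to atom $j$, or 0 if that atom is unused. Unless stated otherwise, sums over $j$ run from 1 to $k$.

## 4 RESULTS

We first apply (3) to two changes of $\hat P$: rescaling one coordinate, and adding an atom. The first change yields the upper bounds. The two together yield the lower bound and the limit theorem.

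### 4.1 Rescaling One Coordinate

**Lemma 1** For $0\le j\le k$ and $z\ge0$,

$$E\,z^{N_j}\le\big(1+\hat p_j(z-1)\big)^n\le e^{\lambda_j(z-1)}.$$

Consequently,

$$EN_j=\lambda_j,\qquad \operatorname{Var}N_j\le\lambda_j(1-\hat p_j),\qquad y_j\le e^{-\lambda_j},\qquad E(\lambda_j-N_j)_+^3\le(3\lambda_j/e)^{3/2}.$$

**Proof** Multiplying $\lambda_j$ by $z$ multiplies $W(\lambda)$ by $Ez^{N_j}$, so the first display follows from (3).

The polynomial $(1+\hat p_j(z-1))^n-Ez^{N_j}$ is nonnegative for $z\ge0$ and vanishes at $z=1$. Its first derivative there is therefore zero and its second is nonnegative. This gives the mean and the variance. Taking $z=0$ bounds $y_j$.

The last claim is trivial if $\lambda_j=0$. Otherwise, for $\theta>0$ we have $s_+^3\le(3/(e\theta))^3e^{\theta s}$ for all real $s$, and

$$Ee^{\theta(\lambda_j-N_j)}\le e^{\lambda_j(\theta+e^{-\theta}-1)}\le e^{\lambda_j\theta^2/2}.$$

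Take $\theta=\sqrt{3/\lambda_j}$. □

Every symbol is assigned either to 0 or to an atom of its own. Taking expectations gives

$$\lambda_0+\sum_j\pi_j=m.\tag{4}$$

### 4.2 Adding an Atom

Let $W_i$ be the sum defining $W(\lambda)$ when symbol $i$ is deleted from the sample. Set

$$c_i=\frac{W_i}{W(\lambda)},\qquad C(x)=\sum_{i=1}^mc_ix^{\mu_i}.$$

Appending an atom of weight $x\ge0$ to $\lambda$ multiplies $W(\lambda)$ by $1+C(x)$. By (3),

$$1+C(x)\le(1+x/n)^n\le e^x.\tag{5}$$

The next lemma shows that the same coefficients $c_i$ nearly determine how the existing atoms are used.

**Lemma 2** There are $\kappa_{ij}\ge0$, with $\sum_j\kappa_{ij}\le1$ for each $i$, such that for every symbol $i$ and atom $j$,

$$\Pr(f(i)=j)=c_i\lambda_j^{\mu_i}(y_j+\kappa_{ij}).$$

**Proof** Fix $i$. Independently of $f$, draw an assignment $f'$ of the other symbols with probability proportional to its term in $W_i$. Then

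$$\Pr(f(i)=j)=c_i\lambda_j^{\mu_i}\Pr(f'\text{ does not use }j).$$

View $f$ and $f'$ as matchings between symbols and atoms, in which symbols sent to 0 are unmatched. In the union of the two matchings, the component of $i$ is a path that starts at $i$, possibly with no edges. Along this path, steps from a symbol to an atom belong to $f$, and steps from an atom to a symbol belong to $f'$.

Exchange the values of $f$ and $f'$ on all symbols outside the path. This produces two valid assignments, leaves the path unchanged, and preserves the product of the two weights. It is also an involution. Hence

$$\Pr(j\text{ is off the path and unused by }f')=\Pr(j\text{ is off the path and unused by }f).$$

The right side equals $y_j$, because $f$ uses every atom on the path. An atom on the path is unused by $f'$ exactly when the path ends there. So we may take $\kappa_{ij}$ to be the probability that the path ends at $j$. For distinct $j$ these events are disjoint. □

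Lemma 1 says that atoms are not left unused too often. The following lemma gives a bound in the opposite direction.

**Lemma 3** For every set $J$ of atoms and every $x>0$,

$$\sum_{j\in J}(1+x-\lambda_j)\le\big(1+C(x)\big)\Big(1+\sum_{j\in J}y_j\Big)-1 .$$

**Proof** Bernoulli's inequality $z^N\ge1+N(z-1)$, the identity $EN_j=\lambda_j$, and Lemma 2 give

$$1+x-\lambda_j\le E\,(x/\lambda_j)^{N_j}=y_j+\sum_ic_ix^{\mu_i}(y_j+\kappa_{ij}).$$

Sum over $j\in J$ and use $\sum_j\kappa_{ij}\le1$. □

### 4.3 Distance from Maximum Likelihood

For $t\ge0$, let $A(t)=|\{i:\mu_i>t\}|$ and $B(t)=|\{j\ge1:\lambda_j>t\}|$. Both sequences are sorted, so exactly $(A(t)-B(t))_+$ indices $i$ satisfy $\lambda_i\le t<\mu_i$. Therefore

$$n\Delta=\int_0^\infty(A(t)-B(t))_+\,dt.\tag{6}$$

Moreover, for every assignment,

$$A(t)=N_0\mathbf 1\{t<1\}+\sum_j\mathbf 1\{N_j>t\}.\tag{7}$$

**Theorem 4** For every profile of length $n\ge2$ with $m$ symbols,

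$$\frac18\,e^{-n/m}-\frac1{4m}\le\Delta\le\sqrt{\frac mn}.$$

**Proof** *Upper bound.* By (7),

$$(A(t)-B(t))_+\le N_0\mathbf 1\{t<1\}+\sum_j\mathbf 1\{\lambda_j\le t<N_j\}.$$

For $L\ge0$, Cauchy–Schwarz and Lemma 1 give

$$E\int_L^\infty\mathbf 1\{\lambda_j\le t<N_j\}\,dt\le E\big[|N_j-\lambda_j|\,\mathbf 1\{N_j>L\}\big]\le\sqrt{\lambda_j\Pr(N_j>L)}.$$

Take $L=0$. By Cauchy–Schwarz again and (4),

$$n\Delta\le\lambda_0+\sum_j\sqrt{\lambda_j\pi_j}\le\Big(\lambda_0+\sum_j\lambda_j\Big)^{1/2}\Big(\lambda_0+\sum_j\pi_j\Big)^{1/2}=\sqrt{nm}.$$

For later use, the same argument with $L\ge1$ gives

$$\int_L^\infty(A(t)-B(t))_+\,dt\le\sqrt{nA(L)}\le\frac n{\sqrt L}.\tag{8}$$

*Lower bound.* For $t>0$, (6) and (7) give

$$n\Delta\ge\int_t^\infty(A(s)-B(s))\,ds\ge\sum_j\big[E(N_j-t)_+-(\lambda_j-t)_+\big].$$

The terms with $\lambda_j<t$ are nonnegative. A term with $\lambda_j\ge t$ equals $E(t-N_j)_+$, which is at least $ty_j$. So $\sum_{j:\lambda_j\ge t}y_j\le n\Delta/t$. By Lemma 3 and (5), if $\lambda_j\ge t$ for all $j\in J$, then

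$$\sum_{j\in J}(1+x-\lambda_j)\le e^x\Big(1+\frac{n\Delta}t\Big).\tag{9}$$

Let $\rho=n/m\ge1$, and recall that $\lambda_j=0$ for $j>k$. Since $\lambda_1+\dots+\lambda_m\le n$,

$$m\le\sum_{j=1}^m(1+\rho-\lambda_j).$$

We split this sum into three parts.

- An index with $\lambda_j<1/2$ contributes at least $1/2$ to $n\Delta$. There are thus at most $2n\Delta$ such indices, and their terms total at most $2(1+\rho)n\Delta$.
- If $1/2\le\lambda_j<\rho/2$, then $1+\rho-\lambda_j\le(1+\rho/2)(1+\rho/2-\lambda_j)$. By (9) with $t=1/2$ and $x=\rho/2$, these terms total at most $(1+\rho/2)e^{\rho/2}(1+2n\Delta)$.
- By (9) with $t=\rho/2$ and $x=\rho$, the terms with $\lambda_j\ge\rho/2$ total at most $e^\rho(1+2m\Delta)$.

Add the three bounds and divide by $me^\rho$. With $g(s)=(s+s^2)e^{-s}\le e^{-1}+4e^{-2}<1$, we obtain

$$e^{-\rho}\le\frac2m+\big(2g(\rho)+4g(\rho/2)+2\big)\Delta\le\frac2m+8\Delta.\qquad\square$$

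**Corollary 5** For any sequence of profiles with $n\to\infty$,

$$\|\hat P-\alpha\|_1\to0\quad\text{if and only if}\quad m/n\to0 .$$

**Proof** Sufficiency follows from (2) and the upper bound. If $m/n\ge c>0$ along a subsequence, then $m\to\infty$ along it, and there $\liminf\Delta\ge e^{-1/c}/8$. □

Lemma 3 also shows when $\hat P$ must postulate unseen symbols.

**Corollary 6** If $\hat P$ has no continuous part, then

$$\Big(1+\frac1k\Big)^n\Big(1-\frac m{k+1}\Big)\ge1.$$

In particular, whenever $n\le m\ln(m+1)$, $\hat P$ has a continuous part or more than $m$ atoms.

**Proof** By (4), $\sum_jy_j=k-m$. Apply Lemma 3 to the set of all atoms with $x=n/k$. Together with (5), this gives $k+1\le(1+1/k)^n(k-m+1)$. If $k=m$, it follows that $m+1<e^{n/m}$. □

This inequality, in its strict form, determines $k$ for the profiles $r^m$ in [Orlitsky *et al.*, 2004a, Theorem 14]. Corollary 6 shows that it constrains every profile. A comparison of the same type for Poisson mixtures appears in [Böhning *et al.*, 2005].

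### 4.4 Divergence from Maximum Likelihood

Singletons can make the divergence infinite, as they do for the profile $1^n$, where $\hat P$ is purely continuous. We therefore exclude them in this subsection.

For real $r>1$, let $\gamma(r)$ be the root in $(0,1)$ of $\gamma=e^{-r(1-\gamma)}$. By convexity, a number $y\in[0,1)$ satisfies $y\le e^{-r(1-y)}$ exactly when $y\le\gamma(r)$. Substitution then shows that $\gamma(2)<0.2033$. The product $r\gamma(r)$ is the root below 1 of $se^{-s}=re^{-r}$, so it decreases in $r$. Hence

$$\gamma(r)\le0.4066/r\qquad\text{for } r\ge2.\tag{10}$$

**Lemma 7** Suppose that there are no singletons, and let $\nu_j=E[N_j\mid N_j>0]=\lambda_j/\pi_j$. Then $\hat p_0=0$, every atom satisfies $y_j\le\gamma(\nu_j)$, and

$$0\le k-m\le0.362\sum_i\mu_i^{-1/2},\qquad\sum_j\lambda_j^{-1/2}\le1.407\sum_i\mu_i^{-1/2}.$$

**Proof** Here $N_0=0$, so $\lambda_0=0$, and (4) gives $k-m=\sum_jy_j$. By Lemma 1, $y_j\le e^{-\nu_j(1-y_j)}$, so $y_j\le\gamma(\nu_j)$.

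Since $\nu_j\ge2$, (10) gives $y_j\le0.2876\,\nu_j^{-1/2}$ and $1/\pi_j\le1.2552$. Therefore

$$y_j\le0.362\,\pi_j\nu_j^{-1/2},\qquad\lambda_j^{-1/2}=\pi_j^{-3/2}\,\pi_j\nu_j^{-1/2}\le1.407\,\pi_j\nu_j^{-1/2}.$$

Finally, by Jensen's inequality,

$$\sum_j\pi_j\nu_j^{-1/2}\le E\sum_{j:N_j>0}N_j^{-1/2}=\sum_i\mu_i^{-1/2}.\qquad\square$$

**Theorem 8** For every profile without singletons,

$$nD(\alpha\|\hat P)\le\frac{m-1}2+\sum_{i=1}^m\frac1{\sqrt{\mu_i}}\le1.21\,m .$$

For sequences of such profiles with $n\to\infty$, $D(\alpha\|\hat P)\to0$ if and only if $m/n\to0$.

**Proof** Let $\eta(t)=(1+t)\ln(1+t)-t$. For $t\ge0$ we have $\eta(t)\le t^2/2$. For $-1\le t\le0$,

$$\eta(t)=\sum_{l\ge2}\frac{|t|^l}{l(l-1)}\le\frac{t^2}2+\frac{|t|^3}2 .$$

By the rearrangement inequality, $\prod_i\lambda_{f(i)}^{\mu_i}\le\prod_i\lambda_i^{\mu_i}$ for every assignment. Since $\sum_jN_j=\sum_j\lambda_j=n$,

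$$nD(\alpha\|\hat P)\le\sum_jN_j\ln\frac{N_j}{\lambda_j}=\sum_j\lambda_j\,\eta\Big(\frac{N_j}{\lambda_j}-1\Big)\le\sum_j\Big[\frac{(N_j-\lambda_j)^2}{2\lambda_j}+\frac{(\lambda_j-N_j)_+^3}{2\lambda_j^2}\Big].$$

Take expectations. By Lemma 1, the bound $(3/e)^{3/2}/2<0.58$, and Lemma 7,

$$nD(\alpha\|\hat P)\le\frac{k-1}2+0.58\sum_j\lambda_j^{-1/2}\le\frac{m-1}2+(0.181+0.817)\sum_i\mu_i^{-1/2}.$$

This proves the inequality and the sufficiency of $m/n\to0$. Necessity follows from Pinsker's inequality and Corollary 5. □

### 4.5 Tightness of the Bounds

**Theorem 9**

(a) The profile $1^n$ has $\Delta=\sqrt{m/n}=1$.

(b) For all integers $r\ge2$ and $m\ge1$, the profile $r^m$ has $\Delta\le1.51\,e^{-n/m}$.

(c) For every $m\ge2$ there is a sequence of $m$-symbol profiles with $\mu_m\to\infty$ along which

$$\Delta\ge\frac15\sqrt{\frac mn}\qquad\text{and}\qquad nD(\alpha\|\hat P)\to\frac{m-1}2\cdot\frac m{m+1}.$$

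**Proof** (a) The purely continuous distribution is the only one that gives this pattern probability 1.

(b) Every $\nu_j$ equals $r$. By Lemma 7 there are at least $m$ atoms, each with $\lambda_j\ge r(1-\gamma(r))$. Hence $\Delta\le\gamma(r)=e^{r\gamma(r)}e^{-r}$, and (10) applies.

(c) Fix $0<\epsilon\le0.1$. Let $d\to\infty$ through even integers, and set

$$r=\Big\lceil\frac{d^2(m+1)^2}{12(1-\epsilon)}\Big\rceil,\qquad\mu_i=r+d\Big(\frac{m+1}2-i\Big),\qquad n=mr.$$

We show that $\hat P$ is eventually uniform on $m$ atoms.

By Lemma 7, eventually $k=m$. Write $\hat p_j=e^{\theta_j}/\sum_le^{\theta_l}$ with $\sum_j\theta_j=0$. Since $\lambda_j=EN_j\in[\mu_m,\mu_1]$ and $\mu_1/\mu_m\to1$, we have $\theta\to0$. The pattern probability under $\hat P$, divided by that under the uniform distribution, is

$$\Big(\frac1m\sum_je^{\theta_j}\Big)^{-n}\cdot\frac1{m!}\sum_\sigma\exp\Big(\sum_j\theta_j\mu_{\sigma(j)}\Big),\tag{11}$$

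where $\sigma$ ranges over permutations. The first factor is $\exp(-(1+o(1))\,r\|\theta\|_2^2/2)$.

For the second factor, realize a uniform $\sigma$ as the ranks of independent variables $U_1,\dots,U_m$ uniform on $[0,1]$. Then $E[U_j\mid\sigma]=\sigma(j)/(m+1)$, so

$$\sum_j\theta_j\mu_{\sigma(j)}=E\Big[d(m+1)\sum_j\theta_j\big(\tfrac12-U_j\big)\,\Big|\,\sigma\Big].$$

By Jensen's inequality and $Ee^{s(1/2-U_j)}\le e^{s^2/24}$, the second factor is at most

$$\exp\big(d^2(m+1)^2\|\theta\|_2^2/24\big)\le\exp\big((1-\epsilon)\,r\|\theta\|_2^2/2\big).$$

The ratio (11) is at least 1, which forces $\theta=0$ for large $d$.

Thus $\lambda_j=r$ for all atoms, and

$$nD(\alpha\|\hat P)\sim\sum_i\frac{(\mu_i-r)^2}{2r}=\frac{d^2m(m^2-1)}{24r}\to(1-\epsilon)\frac{m(m-1)}{2(m+1)}.$$

Also $\sum_i|\mu_i-r|\ge d(m^2-1)/4$, so

$$\liminf\Delta\sqrt{n/m}\ge\sqrt{12(1-\epsilon)}\;\frac{m-1}{8m}>\frac15 .$$

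Letting $\epsilon\to0$ along a diagonal sequence completes the proof. □

By (b), the lower bound in Theorem 4 is tight up to a constant factor whenever $n/m$ is an integer at least 2 and $m\ge4e^{n/m}$. By (c), the term $(m-1)/2$ in Theorem 8 cannot be replaced by $(m-2)/2$ for any $m\ge2$.

### 4.6 Fixed Frequencies

We return to the setting of the original theorem, where the convergence is much faster than (1) suggests.

**Theorem 10** Fix a probability vector $\alpha$ with $\alpha_1\ge\dots\ge\alpha_m>0$, and let $n\to\infty$ through values for which all $\mu_i=n\alpha_i$ are integers. If $\alpha$ is uniform, then $\hat P=\alpha$ for all large $n$. Otherwise, let

$$\beta=\min_{i:\,\alpha_i>\alpha_{i+1}}(\alpha_i-\alpha_{i+1})\ln\frac{\alpha_i}{\alpha_{i+1}},$$

where $1\le i<m$. Let $u$ be the sum of $v-\alpha$ over the distinct rearrangements $v$ of $\alpha$ with $D(v\|\alpha)=\beta$. Then $u\ne0$, and

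$$\|\hat P-\alpha\|_1\sim\|u\|_1\,e^{-\beta n},\qquad D(\alpha\|\hat P)\sim\Big(\sum_i\frac{u_i^2}{2\alpha_i}\Big)e^{-2\beta n}.$$

**Proof** By Lemma 7, eventually $\hat p_0=0$ and $k=m$. The vector $(N_1,\dots,N_m)/n$ is then a random rearrangement of $\alpha$, and by Lemma 1 its mean is $\hat P$. This settles the uniform case.

In general, every distinct rearrangement arises from the same number of assignments. Hence

$$\hat P-\alpha=\frac{\sum_{v\ne\alpha}\omega_v\,(v-\alpha)}{1+\sum_{v\ne\alpha}\omega_v},\qquad\omega_v=\exp\Big(-n\sum_j(\alpha_j-v_j)\ln\hat p_j\Big).\tag{12}$$

By Theorem 4, $\hat P\to\alpha$. So the sum in the exponent tends to $\sum_j(\alpha_j-v_j)\ln\alpha_j=D(v\|\alpha)>0$, and (12) shows that $\hat P-\alpha$ is exponentially small. It follows that $n(\ln\hat p_j-\ln\alpha_j)\to0$, and therefore $\omega_v\sim e^{-nD(v\|\alpha)}$.

Any $v\ne\alpha$ can be sorted by swapping out-of-order entries, and no such swap increases $D(v\|\alpha)$. The minimum of $D(v\|\alpha)$ over $v\neq\alpha$ is therefore attained one swap away from $\alpha$. Swapping values $a>b$ gives divergence $(a-b)\ln(a/b)$, whose minimum is $\beta$.

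Thus $\hat P-\alpha=e^{-\beta n}(u+o(1))$. We have $u\ne0$ because $\sum_ju_j\ln\alpha_j$ is a positive multiple of $-\beta$. A second-order Taylor expansion gives the divergence. □

### 4.7 The Limit of $\hat P$

When $m$ is proportional to $n$, the relevant probabilities are of order $1/n$. We represent $\hat P$ at this scale by the probability measure

$$G_n=\hat p_0\,\delta_0+\sum_j\hat p_j\,\delta_{\lambda_j}$$

on $[0,\infty)$. We write $G_n\to G$ if the integrals of all continuous functions vanishing at infinity converge. Every subsequence of $G_n$ has a further subsequence that converges to a measure of mass at most 1.

For a finite measure $H$ on $[0,\infty)$ and $r\ge1$, let

$$F_r(H)=\int\frac{x^{r-1}e^{-x}}{r!}\,dH(x).$$

Then $nF_r(G_n)$ is the expected number of symbols of multiplicity $r$ in a sample from $\hat P$ whose size is Poisson with mean $n$. For a nonnegative sequence $a=(a_1,a_2,\dots)$, define the convex functional

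$$I_a(H)=\sum_{r\ge1}\Big[a_r\ln\frac{a_r}{F_r(H)}-a_r+F_r(H)\Big].$$

Its terms are nonnegative, and a term with $a_r=0$ is read as $F_r(H)$.

**Theorem 11** Consider profiles with $n\to\infty$ and $\varphi_r/n\to a_r$ for every $r$.

(a) Every limit point $G$ of $G_n$ minimizes $I_a$ over all finite measures on $[0,\infty)$.

(b) Along any subsequence with $G_n\to G$,

$$\Delta\to\int_0^\infty\Big(\sum_{r>t}a_r-\int_{(t,\infty)}\frac{dG(x)}x\Big)_+dt .$$

(c) If $R=\{r:a_r>0\}$ is finite or has finite complement, then the minimizer is unique. In that case $G_n$ and $\Delta$ converge, and their limits do not depend on which high-profile distributions are chosen.

**Proof** *Finite-sample estimates.* Write $C(x)=\sum_rC_rx^r$ and

$$h_n(x)=\frac{1-e^{-x}(1+C(x))}x,\qquad h_n(0)=1-C_1 .$$

By (5), $h_n\ge0$. A singleton $i$ is sent to 0 with probability $c_i\lambda_0$, so

$$\lambda_0=EN_0=C_1\lambda_0.\tag{13}$$

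Let $\epsilon_j=\sum_ic_i\lambda_j^{\mu_i}\kappa_{ij}$. By Lemma 2 and (5), for every $L>0$,

$$\sum_{j:\lambda_j\le L}\epsilon_j\le C(L)\le e^L .$$

Summing the identity of Lemma 2 over $i$ gives $y_j(1+C(\lambda_j))=1-\epsilon_j$. The numbers $y_je^{\lambda_j}$ and $e^{-\lambda_j}(1+C(\lambda_j))$ lie in $[0,1]$ by Lemma 1 and (5), and their product is $1-\epsilon_j$. Each is therefore at least $1-\epsilon_j$. With (13), this gives

$$\int_{[0,L]}h_n\,dG_n\le\frac{e^L}n.\tag{14}$$

Next, by Lemma 2,

$$\Pr(N_j=r)-C_r\lambda_j^re^{-\lambda_j}=\sum_{i:\mu_i=r}c_i\lambda_j^r\kappa_{ij}-C_r\lambda_j^re^{-\lambda_j}\big(1-y_je^{\lambda_j}\big).$$

Since $C_r\lambda_j^re^{-\lambda_j}\le1$, the right side is a difference of two numbers in $[0,\epsilon_j]$. Also $\epsilon_j\le1$, and at most $n/L$ atoms have $\lambda_j>L$. Sum over $j$, using (13) and $\varphi_r=\lambda_0\mathbf 1\{r=1\}+\sum_j\Pr(N_j=r)$, to obtain

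$$\Big|\frac{\varphi_r}n-r!\,C_rF_r(G_n)\Big|\le\frac{e^L}n+\frac1L.\tag{15}$$

*Part (a).* Let $G_n\to G$ along a subsequence. By (5), $C_r\le e^x/x^r$ for every $x>0$. We may thus pass to a further subsequence on which $r!\,C_r\to w_r$ for all $r$. The same bound shows that $h_n$ converges uniformly on bounded intervals to

$$h(x)=e^{-x}\sum_{r\ge1}(1-w_r)\frac{x^{r-1}}{r!}.$$

Let $n\to\infty$ and then $L\to\infty$ in (14) and (15). This yields

$$h\ge0,\qquad\int h\,dG=0,\qquad a_r=w_rF_r(G)\ \text{ for all }r.\tag{16}$$

For every finite measure $H$ we have $\int h\,dH=\sum_r(1-w_r)F_r(H)$. The series converges absolutely, because $\sum_rw_rF_r(H)\le\sum_rF_r(H)\le H([0,\infty))$.

For $r\notin R$ we have $w_rF_r(G)=0$. Resetting these $w_r$ to zero, and changing $h$ accordingly, therefore preserves (16). We do so.

The $r$th term of $I_a$ is convex in $F_r$, strictly so if $r\in R$. Its derivative at $F_r(G)$ is $1-w_r$. Hence

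$$I_a(H)\ge I_a(G)+\sum_r(1-w_r)\big(F_r(H)-F_r(G)\big)=I_a(G)+\int h\,dH\ge I_a(G).\tag{17}$$

*Part (b).* Since $A(L)/n\le1/L$ for all $L>0$, we have $A(t)/n\to\sum_{r>t}a_r$. For every $t>0$ with $G(\{t\})=0$,

$$\frac{B(t)}n=\int_{(t,\infty)}\frac{dG_n(x)}x\to\int_{(t,\infty)}\frac{dG(x)}x .$$

Divide (6) by $n$. The integrand is then at most 1, so its integral over $[0,L]$ converges. For $L\ge1$, (8) bounds the remaining integral by $L^{-1/2}$, and Fatou's lemma gives the same bound for the limiting integrand. Let $L\to\infty$.

*Part (c).* The measure $H_0=\sum_rra_r\delta_r$ has mass at most 1 and satisfies $F_r(H_0)\ge a_re^{-r}$. Hence $I_a(H_0)\le2$, and the minimum is finite. If $H$ is any minimizer, equality holds throughout (17). So $F_r(H)=F_r(G)$ for all $r\in R$, and both measures are concentrated on $Z=\{x\ge0:h(x)=0\}$.

Suppose that $R$ is finite. We use Descartes' rule of signs for entire power series: the number of positive zeros, counted with multiplicity, is at most the number of sign changes among the coefficients [Pólya *et al.*, 1976, Part V]. The nonzero series $e^xh(x)$ has some number $s\le|R|$ of negative coefficients, hence at most $2s$ sign changes. As $h\ge0$, its positive zeros have even multiplicity, so there are at most $s$ of them. If $0\in Z$, then $w_1=1$, so $1\in R$ and $s\le|R|-1$.

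A square matrix $(x^{r-1})$ with distinct positive nodes $x$ and distinct exponents is nonsingular, again by Descartes' rule. It follows that the vectors $(x^{r-1})_{r\in R}$, $x\in Z$, are linearly independent. When $0\in Z$, use the coordinates $r\ne1$ for the positive nodes, and then the coordinate $r=1$ for the node 0. Therefore $H=G$.

Suppose instead that $R$ contains all $r\ge r_0$. The Laplace transform of the signed measure $x^{r_0-1}\,d(G-H)(x)$ is analytic in the right half-plane, and it vanishes at 1 with all its derivatives. It is therefore zero, so $G=H$ on $(0,\infty)$. If $1\in R$, then $F_1(G)=F_1(H)$ shows that the masses at 0 agree. If $1\notin R$, then $h(0)=1$ and both masses are zero. □

When $m/n\to0$ we have $a=0$, the unique minimizer is $G=0$, and part (b) returns $\Delta\to0$. The $\ell_1$ statement of the original theorem is thus contained in the case $a=0$.

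By (17), the conditions (16) are also sufficient for optimality, so they can be used to compute limits. For example, suppose that singletons make up half of the sample and all other symbols appear three times. Then $a_1=1/2$ and $a_3=1/6$. Let $\xi\approx2.149$ minimize $(e^x-1-x)/x^3$ over $x>0$. Take $w_1=1$, let $w_3/6$ be the minimum value, and set the other $w_r$ to zero. Then $h\ge0$, and $h$ vanishes at 0 and $\xi$. Solving (16) gives

$$G\approx0.434\,\delta_0+0.566\,\delta_\xi .$$

In the limit, $\hat P$ puts about 57% of its mass on symbols of probability close to $2.149/n$. The rest is continuous or lies on symbols of probability $o(1/n)$. Part (b) shows that $\Delta$ tends to approximately $0.545$.

### 4.8 Remaining Questions

For fixed $m$, Theorems 8 and 9 place the largest limiting value of $nD(\alpha\|\hat P)$, as $\mu_m\to\infty$, in an interval of length less than $1/2$. We have not determined it exactly for general $m$. We also do not know whether $I_a$ has a unique minimizer when both $R$ and its complement are infinite. In that case Theorem 11 describes the limit points of $G_n$ but does not assert that they coincide.
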